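\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rloc}{\mathcal{R}_{\mathrm{loc}}}
\newcommand{\Rmax}{\mathcal{R}_{\mathrm{max}}}
\newcommand{\tb}{\bar\theta}

\begin{document}
\title{On the Optimal Privacy-Utility Tradeoff for Peer-Review Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conference has published its anonymous reviews and now wishes to release the sorted vector of its $n$ reviewers' mean scores without revealing who wrote which review. Ding, Shah and Wang showed how to use the public reviews to post-process a noisy version of this vector. We determine the least squared error that any $\varepsilon$-differentially private mechanism can achieve, for arbitrary real scores. Our results assume that $\varepsilon\le1$, that each reviewer writes between $2$ and $\ell$ reviews, that each paper receives at most $k$, and that $n\ge4k\ell$. They are tight up to factors polynomial in $k$ and $\ell$. We give a formula for the minimax error of every public dataset, and another for the local minimax error of every individual assignment. One near-linear-time algorithm attains the first, and is within a factor $\log^3(2+\varepsilon n)$ of the second on every assignment. This factor cannot be improved in general. For fixed loads and $\varepsilon$, there are families of assignments on which our error is $O(\log^3n/n)$, while every post-processing of the Laplace mechanism has worst-case error $\Omega(n^{1/3})$.
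\end{abstract}

\section{Introduction}
\label{sec:intro}

To study how lenient or subjective reviewers are, one needs statistics that group reviews by their author. This grouping is exactly what a conference promises to keep secret, and concerns about anonymity have kept valuable datasets from being released~\cite{TZH}. At the same time, many conferences publish the reviews themselves. This leads to an unusual privacy problem, in which all the records are public and only their ownership is private.

Ding, Shah and Wang~\cite{DSW} formulated this problem for the histogram of reviewers' mean scores, represented as a sorted vector. They take the output of a given privacy mechanism and project it onto a convex set computed from the public reviews. The projection never increases the error, and it removes the error entirely in three special cases. Their results do not say how much error privacy requires. They also leave open how to design the mechanism and the post-processing together, and how to reach a running time suitable for large conferences.

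We answer these questions for pure differential privacy. We look for a mechanism that meets four requirements:
\begin{enumerate}[label=R\arabic*]
\item For every public dataset, its worst-case error over assignments is of the smallest possible order.
\item On every assignment, its error is close to that of a mechanism designed only for that assignment and its hardest alternative.
\item Its running time is nearly linear in the number of reviews.
\item It has no error whenever the public data determine the answer.
\end{enumerate}

Our contributions are as follows. They hold for $\varepsilon\le1$, reviewer loads between $2$ and $\ell$, paper loads at most $k$, and $n\ge4k\ell$ reviewers, up to factors polynomial in $k$ and $\ell$. Our main theorem computes the benchmark in R2 for every public dataset and every assignment (Theorem~\ref{thm:local}). It leads to a simple formula for the benchmark in R1 (Theorem~\ref{thm:minimax}):
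\begin{quote}
\emph{The minimax squared error is the sum of the $\lceil1/\varepsilon\rceil$ largest squared deviations of the scores from their median. If all reviewers have the same load, the paper with the most extreme score is left out of this sum.}
\end{quote}
We then give an algorithm that meets all four requirements, losing a factor $\log^3(2+\varepsilon n)$ in R2 (Theorem~\ref{thm:alg}). By a reduction from continual counting, no mechanism can guarantee a smaller factor (Theorem~\ref{thm:adapt}). Finally, joint design is necessary: the Laplace mechanism followed by any post-processing can be worse by a polynomial factor in $n$ (Proposition~\ref{prop:laplace}).

\section{Related Work}

\noindent{\bf Privacy:} We use the local minimax risk of Asi and Duchi~\cite{AD}, who show that it is governed by a local modulus of continuity. Their general mechanism for discrete statistics attains it after inflating $\varepsilon$ by the logarithm of the number of possible outputs. Here that logarithm can be $\Omega(n)$. Their mechanism also depends on which outputs are feasible, which is NP-hard to decide here by the reduction in~\cite{DSW}. Feldman, McMillan, Sivakumar and Talwar~\cite{FMST} estimate a distribution on the line from i.i.d.\ samples, instance-optimally up to polylogarithmic factors in the $1$-Wasserstein distance. Our loss is $n$ times a squared $2$-Wasserstein distance. More importantly, their lower bounds move probability mass freely, whereas ours must leave every public score in place.

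Our algorithm is built from known parts. These are the binary tree mechanism~\cite{DNPR,CSS,HRMS}, its use for quantiles (see~\cite{GJK}), level-dependent noise with a multiscale bound on the transport cost~\cite{HVZ}, and the clipping of roughly $1/\varepsilon$ extreme values, familiar from mean estimation~\cite{HLY,DKSS}. The main new ingredient is the proof that, whatever the public scores are, a few exchanges of reviews cause as much uncertainty as these operations do. For Theorem~\ref{thm:adapt} we use the lower bound of Harrison and Leeman~\cite{HL} for continual counting. The corresponding bound for maximum error was also proved in~\cite{BDL}.

\medskip\noindent{\bf Privacy with public information:} The public reviews are an invariant in the sense of~\cite{GM,GGY,CA}. Like Cho and Awan~\cite{CA}, we define adjacency among the datasets that agree with the invariant. These works develop privacy definitions and mechanisms, but do not determine the error for the statistic studied here.

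\medskip\noindent{\bf Peer review and privacy:} The closest work is~\cite{DSW}, from which we take the model, the statistic and the loss. It builds on the post-processing of noisy sorted vectors by Hay et al.~\cite{HRMS}. Other work protects anonymity by randomizing the assignment~\cite{JZL}, or studies what calibrated acceptance decisions reveal~\cite{DKWS}.

\section{Background and problem setting}

\subsection{Peer review}

There are $n$ reviewers and a finite set of reviews. Each review $e$ belongs to a paper and has a weight $x_e\in\mathbb{R}$. As in~\cite{DSW}, the weight may be a rating, or a measure of miscalibration or subjectivity computed from public ratings. Each paper has at most $k$ reviews. Reviewer $u$ has load $\ell_u$, and $\ell=\max_u\ell_u$. All of this is public.

A \emph{bundle} is a set of reviews of distinct papers. An \emph{assignment} $g$ partitions the reviews into bundles, one of size $\ell_u$ for each reviewer $u$. The true assignment is private. Let $y_u(g)$ be the mean weight in the bundle of $u$. The quantity to be released is the vector $\theta(g)\in\mathbb{R}^n$ of these means in nondecreasing order. We write $\Theta$ for the set of its possible values.

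\subsection{Privacy}

Two assignments are \emph{neighbors} if at most $2\ell$ reviews have different authors in them. This is the least number that allows a full load to be replaced. A mechanism $\A$ maps assignments to random vectors in $\mathbb{R}^n$, and may depend arbitrarily on the public data. It is \emph{$\varepsilon$-private}~\cite{DMNS} if
\[
\Pr[\A(g)\in S]\le\exp(\varepsilon)\Pr[\A(g')\in S]
\]
for all neighbors $g,g'$ and all measurable $S$. Remark~\ref{rem:swap} treats the weaker notion in which neighbors differ by one exchange of two reviews.

\subsection{Utility (Accuracy)}

The error of $\A$ on $g$ is $\err_\A(g)=\E\|\A(g)-\theta(g)\|^2$, in the Euclidean norm. For fixed public data, the \emph{minimax risk} and the \emph{local minimax risk}~\cite{AD} are
\[
\Rmax=\inf_{\A}\max_g\err_\A(g),\qquad
\Rloc(g)=\max_{g'}\inf_{\A}\max\{\err_\A(g),\err_\A(g')\},
\]
where $\A$ ranges over $\varepsilon$-private mechanisms. Clearly $\Rloc(g)\le\Rmax$.

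\subsection{Goal}

We want to compute both risks and to approach both with one efficient mechanism. \textbf{All results below assume}
\begin{equation}
\label{eq:assume}
0<\varepsilon\le1,\qquad \ell_u\ge2\text{ for all }u,\qquad n\ge4k\ell .
\end{equation}
We write $A\lesssim B$ if $A\le C(k\ell)^CB$ for a universal constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The hidden factors never depend on $n$, $\varepsilon$, the weights or the assignment.

\section{Theoretical Results}

\subsection{Approach}
\label{sec:approach}

We separate the extreme reviews, which we handle using public data only, from the remaining ones. Set
\[
s=\min\Big\{\Big\lceil\frac1\varepsilon\Big\rceil,\Big\lfloor\frac n{4k\ell}\Big\rfloor\Big\},\qquad M=2k\ell s .
\]
Thus $1\le s\le2/\varepsilon$, and either $s\ge1/\varepsilon$ or $n\lesssim s$.

Fix a median $\mu$ of all the weights. If all reviewer loads are equal, choose a review that maximizes $|x_e-\mu|$, and call all reviews of its paper \emph{special}. If the loads are not all equal, no review is special. The other reviews are \emph{ordinary}. The reason for this distinction is that the reviews of one paper always go to different reviewers. With equal loads, their contributions to the means are therefore known in advance.

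Let $\alpha$ be the $M$-th smallest ordinary weight and $\beta$ the $M$-th largest, and put $W=\beta-\alpha$. There are at least $2n$ reviews and $n-k\ge M$, so $\alpha\le\mu\le\beta$. The \emph{clipped weight} $\bar x_e$ is the point of $[\alpha,\beta]$ nearest to $x_e$, and the \emph{excess} is $z_e=x_e-\bar x_e$. Define the public quantities
\[
Z=\Big(\sum_{e\text{ ordinary}}z_e^2\Big)^{1/2},\qquad
z^*=\max_{e\text{ special}}|z_e|,\qquad
\tau=Z+\min\{z^*,W\},
\]
with $z^*=0$ if no review is special. Let $o\in\mathbb{R}^n$ be the sorted vector consisting of $z_e/\ell$ for each special $e$, together with zeros.

Let $\tb(g)$ be the sorted vector of reviewer means computed from the clipped weights. Extend it by $\tb_0=\alpha$ and $\tb_i=\beta$ for $i>n$. We measure the spacing of every $s$-th entry by
\[
\lambda_b=\tb_{(b+1)s}(g)-\tb_{bs}(g),\qquad
\Lambda(g)=s\sum_{b=0}^{\lfloor n/s\rfloor}\lambda_b^2 .
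\]
There are at most $2n/s$ spacings and they sum to $W$, so
\begin{equation}
\label{eq:range}
\frac{s^2W^2}{2n}\le\Lambda(g)\le sW^2 .
\end{equation}

\subsection{The Optimal Tradeoff}

The two quantities $\tau$ and $\Lambda$ determine the local risk.

\begin{theorem}
\label{thm:local}
Under~\eqref{eq:assume}, for every public dataset and every assignment $g$,
\[
\Rloc(g)\asymp\tau^2+\Lambda(g).
\]
\end{theorem}

For the lower bound, we use a few exchanges to assemble pairs of bundles of our choice, and then exchange one review within each pair. Pairs that bring two outliers together account for $\tau$. Pairs that mix high and low reviews shift the ranks throughout an interval by $s$, and account for $\Lambda$. The proof is in Section~\ref{pf:local}.

Let $d_1\ge d_2\ge\cdots$ be the values $|x_e-\mu|$ of the ordinary reviews, followed by zeros.

\begin{theorem}
\label{thm:minimax}
Under~\eqref{eq:assume}, for every public dataset,
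\[
\Rmax\asymp\tau^2+sW^2\asymp\sum_{i=1}^{\lceil1/\varepsilon\rceil}d_i^2 .
\]
\end{theorem}

The proof is in Section~\ref{pf:minimax}. If $|\Theta|=1$ then $\Rmax=0$, and so $d_1=0$. This gives the nontrivial direction of the following statement.

\begin{corollary}
Under~\eqref{eq:assume}, the public data determine $\theta$ if and only if all weights are equal, or all reviewer loads are equal and all weights outside one paper are equal.
\end{corollary}

Up to a common shift of the weights, these are the cases in axioms A1 and A3 of~\cite{DSW}. Their remaining axiom concerns $\ell=1$.

\subsection{Limits of Adaptation and of Post-processing}

In general, no mechanism attains $\Rloc(g)$ on all assignments at once. Take any conference with equal reviewer loads and any assignment $g_0$. Give weight $u/n$ to every review that reviewer $u\in[n]$ holds in $g_0$. We call these the \emph{evenly spaced weights}.

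\begin{theorem}
\label{thm:adapt}
Assume~\eqref{eq:assume}, equal reviewer loads and evenly spaced weights. For every $\varepsilon$-private $\A$ there is an assignment $g$ with
\[
\err_\A(g)\gtrsim\log^3(2+\varepsilon n)\,\Rloc(g)>0 .
\]
\end{theorem}

On the same data, adding independent noise to $\theta$ loses much more.

\begin{proposition}
\label{prop:laplace}
In the setting of Theorem~\ref{thm:adapt}, let $\varepsilon\ge n^{-1/2}$ and $n\ge C\ell^3$ for a large universal constant $C$. There is a family of assignments, each with $\Rloc(g)\lesssim1/(\varepsilon^2n)$, with the following property. Suppose that i.i.d.\ Laplace noise is added to $\theta(g)$ at a scale that makes the result $\varepsilon$-private, and that $\A$ is any post-processing of the result. Then $\err_\A(g)\gtrsim n^{1/3}\varepsilon^{-4/3}$ for some $g$ in the family.
\end{proposition}

The post-processing may use the public data and unlimited time. In particular, it may be the projection onto the convex hull of $\Theta$ studied in~\cite{DSW}. The exponent $1/3$ and the perturbations behind it come from isotonic regression (see~\cite{BT}). We realize these perturbations without changing the public data. Both results are proved in Section~\ref{pf:lower}.

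\subsection{An Efficient Algorithm}

\subsubsection{High-level idea behind the algorithm}

We privately estimate the counting function $F(x)=\#\{i\in[n]:\tb_i(g)\le x\}$ and invert it by binary search. The noise then perturbs ranks, which costs little where the means are dense. Every level of the tree receives a share of the privacy budget, as R2 requires. The top levels receive more, which removes all logarithmic factors from R1.

\subsubsection{Full algorithm description}
\label{sec:alg}

\noindent\textbf{I. Clipping.} Compute $\alpha$, $\beta$ and $o$ from the public data. If $W=0$, output $(\alpha,\dots,\alpha)+o$ and stop. Otherwise compute the clipped means.

\medskip\noindent\textbf{II. Noisy counts.} Let $J=\lceil\log_2(n/s)\rceil$. For $j\in[J]$, divide $[\alpha,\beta]$ into $2^{j-1}$ equal intervals, said to have level $j$. A point on a boundary belongs to the interval on its left. For each interval of level $j$, count the clipped means in its left half, and add independent Laplace noise of scale
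\[
\sigma_j=12\ell\min\{j^2,J\}/\varepsilon .
\]
If $m$ is the midpoint of such an interval $I$, let $\widetilde F(m)$ be the noisy count of $I$ plus the noisy counts of all larger intervals whose right half contains $I$. Without noise this would equal $F(m)$.

\medskip\noindent\textbf{III. Search.} For each $i\in[n]$, start from $[\alpha,\beta]$ and repeat the following $J$ times. If the midpoint $m$ of the current interval has $\widetilde F(m)\ge i$, move to the left half, and otherwise move to the right half. Let $t_i$ be the midpoint of the final interval. Output $t+o$.

\subsubsection{An example}

Suppose that the loads are equal, one paper has weights $100$, $200$ and $300$, and all other weights are $0$. That paper is special and $W=0$. The output is $o=(0,\dots,0,100,200,300)/\ell$, which is exact. Now raise one weight of a second paper to $1$. The output does not change, and its error becomes $1/\ell^2$. Since $d_1=1$, Theorem~\ref{thm:minimax} shows that an error of this order is necessary: a private mechanism cannot reveal whether the new review shares its author with one of the three large ones.

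\subsubsection{Guarantees of the algorithm}

\begin{theorem}
\label{thm:alg}
Under~\eqref{eq:assume}, the algorithm is $\varepsilon$-private and uses $O(n\ell+n\log n)$ arithmetic operations and Laplace samples. For every public dataset and every assignment $g$,
\begin{equation}
\label{eq:alg}
\err(g)\lesssim\tau^2+\min\big\{sW^2,\ \log^3(2+\varepsilon n)\,\Lambda(g)\big\}.
\end{equation}
Consequently $\err(g)\lesssim\min\{\Rmax,\ \log^3(2+\varepsilon n)\,\Rloc(g)\}$.
\end{theorem}

The proof is in Section~\ref{pf:alg}. The theorem gives R1--R3, and R4 follows because $\Rmax=0$ when $|\Theta|=1$.

\begin{remark}[Integer ratings]
Suppose that the weights lie in $\{1,\dots,Q\}$. Then each nonzero $\lambda_b$ is at least $1/\ell^2$, so $sW^2\le Q\ell^2\Lambda(g)$. Hence $\err(g)\lesssim Q\,\Rloc(g)$ for every $g$, with no logarithmic factor.
\end{remark}

\begin{remark}[Single exchanges]
\label{rem:swap}
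Suppose that privacy is required only between assignments that differ by one exchange of two reviews. Our mechanisms remain private, and our lower bounds use only sequences of such exchanges. All results therefore continue to hold, with additional factors $\exp(O(\ell))$ that enter through~\eqref{eq:twopoint}.
\end{remark}

\section{Discussion and Future Work}

Although it is NP-hard to project onto $\Theta$, the order of the optimal error depends only on a few order statistics. Several questions remain. We have not optimized the dependence on $k$ and $\ell$ or tested the algorithm on conference data, and its parameters would need tuning in practice. The results do not cover $\varepsilon>1$ or reviewers with a single review. The optimal adaptation factor may be smaller under approximate differential privacy. Finally, our output need not lie in $\Theta$. It would be useful to produce an entire synthetic assignment of the same accuracy in polynomial time.

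\appendix

\section{Appendix: Proofs}

We often use the fact that sorting two vectors does not increase their Euclidean distance. We write $F_g$ for the counting function of $\tb(g)$. For $x\in[\alpha,\beta)$ we have $F_g(x)\ge i$ exactly when $\tb_i(g)\le x$. Hence $bs\le F_g(x)<(b+1)s$ on the interval $B_b=[\tb_{bs}(g),\tb_{(b+1)s}(g))$, which has length $\lambda_b$.

\subsection{Three lemmas}

The first lemma bounds the cost of clipping.

\begin{lemma}
\label{lem:clip}
For every assignment $g$, $\|\theta(g)-\tb(g)-o\|\le3\sqrt k\,\tau$.
\end{lemma}

\begin{proof}
Number the reviewers in increasing order of their clipped means. Then $y=\tb+a+a'$, where $a$ and $a'$ are the contributions of the special and ordinary excesses. By Cauchy--Schwarz, $\|a'\|\le Z$. Special reviews have distinct authors of load $\ell$, so $a$ is a permutation of $o$.

The vector $\tb+o$ is sorted, and we bound its distance from the sorted version of $\tb+a$ in two ways. First, it is at most $\|a-o\|\le2\sqrt k\,z^*$. Second, some permutation $\pi$ that moves at most $2k$ indices satisfies $a_{\pi(i)}=o_i$ for all $i$. The vector $(\tb_{\pi(i)}+o_i)_i$ is a permutation of $\tb+a$, and it lies within $\sqrt{2k}\,W$ of $\tb+o$. So the norm in the lemma is at most $Z+2\sqrt k\min\{z^*,W\}$.
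\end{proof}

The second lemma converts errors in rank to errors in value.

\begin{lemma}
\label{lem:kernel}
For every assignment $g$ and every $r\ge s$,
\[
\sum_{i=1}^n\Big(\int_\alpha^\beta\exp\big(-|F_g(x)-i|/r\big)\,dx\Big)^2=O\big((r/s)^2\Lambda(g)\big).
\]
\end{lemma}

\begin{proof}
Let $K_{ib}=\exp(-|bs-i|/r)$. The $i$-th integral is at most $3\sum_bK_{ib}\lambda_b$. Summing geometric series gives $\sum_bK_{ib}=O(r/s)$ and $\sum_iK_{ib}=O(r)$. By Cauchy--Schwarz, the left side is at most $O(r/s)\sum_b\lambda_b^2\sum_iK_{ib}=O(r^2/s)\sum_b\lambda_b^2$.
\end{proof}

A \emph{swap} exchanges two reviews between their authors so that the result is again an assignment. Assignments that differ by at most $\ell$ swaps are neighbors.

A review $e$ can be \emph{transferred} from its author $u'$ to any other reviewer $u$ as follows. If $u$ holds a review of the same paper, swap it with $e$. Otherwise choose any review $f$ of $u$, any \emph{helper} who shares no paper with $u$ or $u'$, and any review $f'$ of the helper. Swap $f$ with $f'$, and then $f'$ with $e$. Both swaps are valid. At most $2k\ell$ reviewers, including $u$ and $u'$, are ineligible as helpers.

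\begin{lemma}
\label{lem:assemble}
Prescribe disjoint bundles of the correct sizes for at most $2s$ reviewers. From any assignment, at most $4\ell s$ swaps lead to an assignment in which these reviewers hold the prescribed bundles.
\end{lemma}

\begin{proof}
Treat these reviewers in turn, and transfer to each the missing reviews of the prescribed bundle. The review given up can always be taken outside that bundle. Since $n>2s+2k\ell$, the helper can be a reviewer with no prescribed bundle. The prescribed bundles are disjoint, so a completed one is never disturbed. Each bundle costs at most $2\ell$ swaps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{pf:local}

\paragraph{Upper bound.}
Let $g'$ be at distance $\rho$ from $g$ in the neighbor graph. If $\rho=\infty$, a mechanism that is constant on each component has no error on either assignment. Otherwise
\[
|F_g-F_{g'}|\le r:=\max\{s,\min\{2\ell\rho,n\}\},
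\]
and $r/s\lesssim1+\varepsilon\rho$ because $s\ge1/\varepsilon$ or $n\lesssim s$. Every $x$ strictly between $\tb_i(g)$ and $\tb_i(g')$ satisfies $|F_g(x)-i|\le r$. Lemmas~\ref{lem:clip} and~\ref{lem:kernel} therefore give
\[
\|\theta(g)-\theta(g')\|^2\lesssim\tau^2+(1+\varepsilon\rho)^2\Lambda(g).
\]
Consider the mechanism that computes the distance of its input from $g$, truncates it at $\rho$, and adds Laplace noise of scale $1/\varepsilon$. It outputs $\theta(g)$ if the result is below $\rho/2$, and $\theta(g')$ otherwise. It is $\varepsilon$-private, and on each of $g,g'$ it errs with probability at most $\exp(-\varepsilon\rho/2)$. Since $(1+\varepsilon\rho)^2\exp(-\varepsilon\rho/2)$ is bounded, $\Rloc(g)\lesssim\tau^2+\Lambda(g)$.

\paragraph{Lower bound: preparation.}
Call an assignment \emph{nearby} if at most $5\ell s$ swaps lead to it from $g$. Let $\omega$ be the maximum of $\|\theta(g')-\theta(g)\|$ over nearby $g'$. A maximizer $g'$ is at distance at most $5s\le10/\varepsilon$ from $g$. So every $\varepsilon$-private $\A$ satisfies
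\begin{equation}
\label{eq:twopoint}
\err_\A(g)+\err_\A(g')\ge\exp(-10)\,\E\big[\|\A(g)-\theta(g)\|^2+\|\A(g)-\theta(g')\|^2\big]\ge\exp(-10)\,\omega^2/2 .
\end{equation}
It remains to prove that $\tau\lesssim\omega$ and $\Lambda(g)\lesssim\omega^2$.

Let $H$ and $L$ be the $M$ heaviest and the $M$ lightest ordinary reviews, with ties broken by a fixed order. These sets are disjoint. Let $q\ge2$ be a load shared by at least $n/\ell\ge2s$ reviewers.

We will select up to $s$ disjoint groups of reviews, each consisting of at most $2\ell$ reviews of distinct papers. When we select a review for the $j$-th group, fewer than $2\ell(j-1)+2\ell k\le2k\ell j\le M$ reviews are unavailable. We can therefore always draw it from whichever of $H$ and $L$ we wish. If we draw from $H$, we can use one of its $2k\ell j$ heaviest reviews. We split each group into two bundles and assemble all the bundles by Lemma~\ref{lem:assemble}, obtaining an assignment $g_1$. One further swap within each group gives an assignment $g_2$. Both are nearby, and they agree outside the groups.

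Write $v_e=x_e-\beta$ and $v=\max_ev_e\ge0$. For $c\in[0,\infty]$ define $\Psi_c\ge0$ by
\[
\Psi_c(g')^2=\sum_u\min\{(y_u(g')-\beta)_+,c\}^2 .
\]
This is a $1$-Lipschitz function of $\theta(g')$. The reviewers with no special review contribute at most $Z^2$ to the sum, and there are at most $k$ others. Hence, for nearby $g_1$ and $g_2$,
\begin{equation}
\label{eq:psi}
|\Psi_c(g_2)^2-\Psi_c(g_1)^2|\le4\omega\big(Z+\sqrt k\min\{c,v\}\big).
\end{equation}

A \emph{switch} is a group split into two bundles of size $q$,
\[
\{e,f^-\}\cup P\qquad\text{and}\qquad\{f^+\}\cup P',
\]
where $P\subseteq H$, $P'\subseteq L$, $v_e\ge0$ and $v_{f^-}\le0\le v_{f^+}$. Its swap exchanges $f^-$ and $f^+$. Let $p\ge0$ and $p'\le0$ be the sums of $v_f$ over $P$ and $P'$. The swap increases $\sum_u(y_u-\beta)_+^2$ by
\begin{align}
\frac2{q^2}\int_{v_{f^-}}^{v_{f^+}}\big[(v_e+p+x)_+-(p'+x)_+\big]\,dx
&\ge\frac2{q^2}\int_{v_{f^-}}^{v_{f^+}}\big[(v_e+x)_+-x_+\big]\,dx\notag\\
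&\ge\frac{v_e}{\ell^2}\min\{v_e,\ x_{f^+}-x_{f^-}\}.
\label{eq:switch}
\end{align}
For the last inequality, put $a=\min\{v_e,-v_{f^-}\}$. Twice the last integral is $2v_ev_{f^+}+a(2v_e-a)\ge v_e(v_{f^+}+a)$.

Negating all weights exchanges the roles of $H$ and $L$ and preserves $\tau$ and $\omega$. We use this symmetry in Steps 1--3. Let $z_0$ be the largest $|z_e|$ among ordinary reviews.

\paragraph{Step 1: $Z\lesssim z_0+\omega$.}
Let $h_1\ge\dots\ge h_M$ be the excesses of the reviews in $H$. Form $s$ switches. In the $j$-th, take $f^-\in L$, and take $e,f^+\in H$ with excess at least $h_{2k\ell j}$. The reviewers involved hold only ordinary reviews, so the cap $c=z_0$ does not affect their terms in $\Psi_c$. By~\eqref{eq:psi} and~\eqref{eq:switch}, $\sum_{j\le s}h_{2k\ell j}^2\lesssim\omega Z$. Thus
\[
\sum_{i\le M}h_i^2\le2k\ell\Big(h_1^2+\sum_{j\le s}h_{2k\ell j}^2\Big)\lesssim z_0^2+\omega Z .
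\]
The same bound holds for $L$. Adding the two gives $Z^2\lesssim z_0^2+\omega Z$, which proves the claim.

\paragraph{Step 2: $Z\lesssim\omega$.}
We first record what a single switch gives. Let $e$ be a review of maximum weight, so that $v_e=v$. Let $\eta$ be the maximum of $|v_f|$ over the reviews $f$ of other papers, and let $f$ attain it. If $v_f\ge0$, take $f^+=f$ and $f^-\in L$. Otherwise take $f^-=f$ and $f^+\in H$. In both cases $x_{f^+}-x_{f^-}\ge\eta$. By~\eqref{eq:psi} with $c=\infty$ and~\eqref{eq:switch},
\begin{equation}
\label{eq:single}
v\min\{v,\eta\}\lesssim\omega(Z+v).
\end{equation}

If $z_0\le\omega$, Step 1 already gives the claim. Otherwise Step 1 gives $Z\lesssim z_0$, and it suffices to show that $z_0\lesssim\omega$. By symmetry, assume that some ordinary review has weight $\beta+z_0$. Then $v\ge z_0>0$, and~\eqref{eq:single} gives $\min\{v,\eta\}\lesssim\omega$.

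Suppose first that the loads are equal. It is enough to show that $\eta\ge z_0$. If $e$ is special, the ordinary review of weight $\beta+z_0$ shows this. If $e$ is ordinary, some special review $f$ has $|x_f-\mu|\ge x_e-\mu\ge z_0$. Then either $x_f\ge x_e$, or $x_f\le\mu-z_0\le\beta-z_0$. In both cases $|v_f|\ge z_0$.

Suppose next that some reviewer has load $q'\ne q$. Then $v=z_0$, and we are done if $\eta\ge v$. So assume that $\eta<v$, which gives $\eta\lesssim\omega$. Assemble one group consisting of a bundle of size $q$ that contains $e$ and a bundle of size $q'$. Swap $e$ into the second bundle. Up to errors of at most $\eta$, the two means change from $(\beta+v/q,\ \beta)$ to $(\beta,\ \beta+v/q')$. So $\Psi_\infty^2$ changes in absolute value by at least
\[
v^2|q^{-2}-q'^{-2}|-6\eta v\ge v^2/\ell^4-6\eta v .
\]
By~\eqref{eq:psi}, this is $\lesssim\omega v$. Hence $z_0=v\lesssim\eta+\omega\lesssim\omega$.

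\paragraph{Step 3: $\tau\lesssim\omega$.}
If $z^*\le Z$, this follows from Step 2. Otherwise, by symmetry, assume that a special review $e$ has excess $z^*$. It has maximum weight, so $v=z^*>Z$. The reviews in $L$ belong to other papers, so $\eta\ge W$. Now~\eqref{eq:single} gives $\min\{z^*,W\}\lesssim\omega$.

\paragraph{Step 4: $\Lambda(g)\lesssim\omega^2$.}
Assume that $W>0$, since otherwise $\Lambda(g)=0$. Reviews in $H$ have clipped weight $\beta$, and reviews in $L$ have clipped weight $\alpha$. Fix $j\in\{0,\dots,q-2\}$. To obtain $g_1$, assemble $s$ pairs of bundles of size $q$, each bundle having $j+1$ reviews from $H$ and the rest from $L$. To obtain $g_2$, swap within each pair so that its bundles have $j$ and $j+2$ reviews from $H$. Then
\[
|F_{g_1}(x)-F_{g_2}(x)|=s\qquad\text{for }x\in U_j:=\big[\alpha+jW/q,\ \alpha+(j+2)W/q\big).
\]
Put $\Delta_{ji}=|\tb_i(g_1)-\tb_i(g_2)|$. By Lemma~\ref{lem:clip} and Step 3, $\sum_i\Delta_{ji}^2\lesssim\omega^2$.

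Both $F_{g_1}$ and $F_{g_2}$ are within $10\ell s$ of $F_g$. So each $x\in U_j\cap B_b$ lies between $\tb_i(g_1)$ and $\tb_i(g_2)$ for $s$ indices $i$ in the set $I_b=\{i\in[n]:|i-bs|\le11\ell s\}$. The intervals $U_j$ cover $[\alpha,\beta)$. Integrating over $x\in B_b$ gives
\[
s\lambda_b\le\sum_{j=0}^{q-2}\sum_{i\in I_b}\Delta_{ji}.
\]
This sum has $O(\ell^2s)$ terms, so Cauchy--Schwarz gives $s\lambda_b^2\lesssim\sum_j\sum_{i\in I_b}\Delta_{ji}^2$. Each $i$ lies in $O(\ell)$ of the sets $I_b$. Summing over $b$ gives $\Lambda(g)\lesssim\omega^2$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{pf:minimax}

The bound $\Rmax\lesssim\tau^2+sW^2$ follows from~\eqref{eq:alg}, whose proof does not use the present theorem. For the converse, by Theorem~\ref{thm:local} it suffices to find an assignment with $\Lambda(g)\gtrsim sW^2$.

There are at least $2n$ reviews. Suppose that at least $n$ of them have clipped weight at most $(\alpha+\beta)/2$, and call those reviews light. Choose an assignment that maximizes the number of reviewers holding a light review. If some reviewer $u$ holds none, then another holds at least two, and we transfer one of these to $u$. A helper, if needed, has at least two reviews and gives up one of our choice. The helper can thus keep a light review if it has one. This contradicts maximality, so every reviewer holds a light review. Then $\tb_n\le\beta-W/(2\ell)$, and so $\lambda_{\lfloor n/s\rfloor}\ge W/(2\ell)$. If instead at least $n$ reviews have clipped weight at least $(\alpha+\beta)/2$, the same argument gives $\lambda_0\ge W/(2\ell)$. Hence $\Rmax\asymp\tau^2+sW^2$.

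For the second formula, note that $Z\le\tau\le Z+W$. We have $|x_e-\mu|=|z_e|+\beta-\mu$ on $H$, and $|x_e-\mu|=|z_e|+\mu-\alpha$ on $L$. Therefore
\[
\tau^2+sW^2\asymp Z^2+MW^2\asymp\sum_{e\in H\cup L}(x_e-\mu)^2 .
\]
The last sum has $2M$ terms, which include the values $d_1^2,\dots,d_M^2$. Since $M\asymp s$, it is $\asymp\sum_{i\le s}d_i^2$. If $s<\lceil1/\varepsilon\rceil$, the total number of reviews is $\lesssim s$, so this is also $\asymp\sum_{i\le\lceil1/\varepsilon\rceil}d_i^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:adapt} and Proposition~\ref{prop:laplace}}
\label{pf:lower}

Let $D=\lfloor n/4\rfloor$ and $T=\lfloor D/\ell\rfloor\ge n/(8\ell)$. For each $i\in[T]$, fix a swap in $g_0$ between reviewers $2i$ and $2i+2D$. If they share a paper, use their reviews of that paper, and otherwise use any two of their reviews. These pairs of reviewers are disjoint. For $w\in\{0,1\}^T$, let $g_w$ result from performing the swaps with $w_i=1$.

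The $i$-th swap changes the two means to $(2i+2D/\ell)/n$ and $(2i+2D-2D/\ell)/n$. Both exceed $2T/n$. So, for $i\in[T]$,
\[
\#\{j:\theta_j(g_w)\le2i/n\}=2i-S_i(w),\qquad\text{where }S_i(w)=w_1+\dots+w_i .
\]

All these assignments have small local risk. At most $2M+k$ reviews have nonzero excess, each of size at most $(M+k)/n$, so $\tau^2\lesssim s^3/n^2\le s^2/n$. The odd reviewers are untouched, so every odd multiple of $1/n$ in $(\alpha,\beta)$ is a clipped mean. The interior of $B_b$ contains fewer than $s$ clipped means. Hence $\lambda_b\le2s/n$ and $\Lambda(g_w)\le2s^2/n$. By Theorem~\ref{thm:local},
\begin{equation}
\label{eq:easy}
\Rloc(g_w)\lesssim1/(\varepsilon^2n).
\end{equation}

\begin{lemma}
\label{lem:prefix}
For $t\in\mathbb{R}^n$, put $\widehat S_i(t)=2i-\#\{j:t_j\le2i/n\}$. Then, for every $w$,
\[
\|\widehat S(t)-S(w)\|^2\le24\big(n+n^2\|t-\theta(g_w)\|^2\big).
\]
\end{lemma}

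\begin{proof}
Write $\theta=\theta(g_w)$ and $a_j=1+n|t_j-\theta_j|$. Say that $j$ crosses $i$ if exactly one of $t_j,\theta_j$ is at most $2i/n$. Let $c_i$ be the number of such $j$, so that $|\widehat S_i-S_i|\le c_i$.

The means can be split into three lists, each with consecutive entries at least $1/n$ apart. If $j$ crosses $i$, then $\theta_j$ is within $(a_j-1)/n$ of $2i/n$. So for each $r$, at most $6r$ of the indices crossing $i$ have $a_j\le r$. It follows that the sum of $a_j$ over the indices crossing $i$ is at least $c_i^2/12$. Each $j$ crosses at most $a_j$ indices $i$. Hence $\sum_ic_i^2\le12\sum_ja_j^2$, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
We use the following case of~\cite[Theorem~1]{HL}. There are universal constants $c,C_0>0$ such that, if $\varepsilon\le1$ and $\varepsilon T\ge C_0$, every mechanism $\mathcal B$ on $\{0,1\}^T$ that is $\varepsilon$-differentially private for changes of one bit satisfies
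\[
\max_w\E\|\mathcal B(w)-S(w)\|^2\ge c\,T\log^3(\varepsilon T)/\varepsilon^2 .
\]

The evenly spaced weights have $d_1>0$, so $\tau$ and $W$ do not both vanish. By Theorem~\ref{thm:local} and~\eqref{eq:range}, $\Rloc(g)>0$ for all $g$. Let $C_1$ be a large universal constant. If $\log^3(2+\varepsilon n)\le C_1\ell$, the theorem holds for an assignment maximizing $\err_\A$, because there $\err_\A(g)\ge\Rmax\ge\Rloc(g)$.

Otherwise $\varepsilon T\ge C_0$ and $\log(\varepsilon T)\ge\frac12\log(2+\varepsilon n)$. The mechanism $\mathcal B(w)=\widehat S(\A(g_w))$ is $\varepsilon$-differentially private, since changing one bit is one swap. By Lemma~\ref{lem:prefix}, some $w$ satisfies
\[
1+n\,\err_\A(g_w)\ge\frac{c\log^3(\varepsilon T)}{192\,\ell\,\varepsilon^2}.
\]
For large $C_1$ the right side is at least $2$. Thus $\err_\A(g_w)\gtrsim\log^3(2+\varepsilon n)/(\varepsilon^2n)$, and~\eqref{eq:easy} completes the proof.
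\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
We use the family $\{g_w\}$, which satisfies~\eqref{eq:easy}. One of its swaps changes the counting function of $\theta$ by one on two disjoint intervals, each of length $2D/(\ell n)$. So it changes $\theta$ by at least $1/(2\ell)$ in the $1$-norm, and privacy forces a Laplace scale $\kappa\ge1/(2\ell\varepsilon)$.

Let $K=\lfloor(n/\varepsilon)^{2/3}/(16\ell)\rfloor$. The hypotheses give $C^{2/3}\ell/32\le K\le T/2$. Divide an initial part of $[T]$ into $\lfloor T/(2K)\rfloor$ blocks of length $2K$. In each block, let $w$ equal $1^K0^K$ or $0^K1^K$, independently and uniformly. Set the remaining bits to $0$. The prefix sums within a block depend only on the choice in that block, and the two possibilities are at squared distance at least $K^3/3$.

Fix the choices in all blocks but one. The two resulting multisets of means can be matched so that $4K$ means move by $2K/n$ each and the others do not move. So the sorted vectors are at squared distance at most $16K^3/n^2$. Shifting a Laplace variable of scale $\kappa$ by $a$ gives Kullback--Leibler divergence $|a|/\kappa+\exp(-|a|/\kappa)-1\le a^2/(2\kappa^2)$. The two noisy vectors therefore have divergence at most $8K^3/(n\kappa)^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

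Hence any estimator of the prefix sums in this block has average squared error at least $K^3/24$. Summing over the blocks gives at least $TK^2/96$. By Lemma~\ref{lem:prefix}, some $w$ has $1+n\,\err_\A(g_w)=\Omega(K^2/\ell)$. For large $C$, this gives $\err_\A(g_w)\gtrsim K^2/n\gtrsim n^{1/3}\varepsilon^{-4/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\label{pf:alg}

\paragraph{Privacy and running time.}
Neighbors differ in the bundles of at most $2\ell$ reviewers. So the counts at one level change by at most $4\ell$ in the $1$-norm. The total privacy loss is at most
\[
\sum_{j=1}^J\frac{4\ell}{\sigma_j}\le\frac\varepsilon3\sum_{j=1}^J\Big(\frac1{j^2}+\frac1J\Big)<\varepsilon .
\]
The output depends only on the noisy counts and public data. Step I takes $O(n\ell+n\log n)$ operations, using linear-time selection. The tree has $O(n)$ nodes, and Steps II and III take $O(nJ)$ operations.

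\paragraph{Reduction to the clipped means.}
Write $\tb=\tb(g)$ and $F=F_g$. If $W=0$, then~\eqref{eq:alg} is Lemma~\ref{lem:clip}. Otherwise, by that lemma, it suffices to bound $\E\|t-\tb\|^2$ by the minimum in~\eqref{eq:alg}. If $s<\lceil1/\varepsilon\rceil$, then $n\lesssim s$, and~\eqref{eq:range} gives $\|t-\tb\|^2\le nW^2\lesssim\Lambda(g)\le sW^2$.

So assume that $s\ge1/\varepsilon$. Then $J=O(\log(2+\varepsilon n))$. The final intervals have length $\gamma=2^{-J}W\le sW/n$, so $n\gamma^2\le2\Lambda(g)\le2sW^2$. For a midpoint $m$, write $\xi(m)=\widetilde F(m)-F(m)$.

\paragraph{The bound $sW^2$.}
Call the comparison of $i$ at $m$ wrong if exactly one of $\widetilde F(m)$ and $F(m)$ is at least $i$. At most $|\xi(m)|+1$ indices have a wrong comparison at $m$. Until the first wrong comparison in the search for $i$, the current interval contains $\tb_i$. If that comparison occurs at level $j$, then $|t_i-\tb_i|\le2^{1-j}W$. If none occurs, then $|t_i-\tb_i|\le\gamma$. At level $j$ we have $\E|\xi(m)|+1\le\sigma_1+\dots+\sigma_j+1\lesssim j^3s$. Therefore
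\[
\E\|t-\tb\|^2\lesssim n\gamma^2+\sum_{j=1}^J2^{j-1}\,j^3s\,(2^{1-j}W)^2\lesssim sW^2 .
\]

\paragraph{The bound $J^3\Lambda(g)$.}
Let $x\in(\alpha,\beta)$ lie off the grid $\alpha+\gamma\mathbb{Z}$. Let $m_j$ be the midpoint of the level-$j$ interval containing $x$, and put $\xi^*(x)=\max_j|\xi(m_j)|$. We claim that if $x$ lies strictly between $\tb_i$ and the final interval of the search for $i$, then $|F(x)-i|\le\xi^*(x)$.

Suppose that $\tb_i<x$, so the final interval lies to the right of $x$. The search loses $x$ by moving right at some $m_j>x$. Then $\widetilde F(m_j)<i\le F(x)\le F(m_j)$. In the opposite case the search moves left at some $m_j<x$, and $\widetilde F(m_j)\ge i>F(x)\ge F(m_j)$. This proves the claim, and hence
\begin{equation}
\label{eq:search}
|t_i-\tb_i|\le\gamma+\int_\alpha^\beta\mathbf 1\big\{\xi^*(x)\ge|F(x)-i|\big\}\,dx .
\end{equation}

Next we bound the tail of $\xi^*(x)$. Let $\zeta_j$ be the noise of the level-$j$ interval containing $x$. Let $Y_j$ be the sum of those $\zeta_{j'}$ with $j'\le j$ and $x>m_{j'}$. Then $\xi(m_j)=Y_{j-1}+\zeta_j$. Put $\sigma=24\ell J^{3/2}/\varepsilon$, so that $\sigma_j\le\sigma/(2\sqrt J)$ for all $j$. By independence,
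\[
\E\exp(\pm Y_J/\sigma)\le\big(1-1/(4J)\big)^{-J}\le4/3 .
\]
Doob's maximal inequality gives $\Pr[\max_j|Y_j|\ge a]\le\frac83\exp(-a/\sigma)$ for $a\ge0$. Using a union bound and $\min\{1,p\}\le p^{1/(2\sqrt J)}$, we also get
\[
\Pr\big[\max_j|\zeta_j|\ge a\big]\le\min\big\{1,\ J\exp(-2\sqrt J\,a/\sigma)\big\}\le2\exp(-a/\sigma).
\]
Together these give $\Pr[\xi^*(x)\ge a]\le5\exp(-a/(2\sigma))$.

Applying Minkowski's integral inequality to~\eqref{eq:search} yields
\[
\big(\E|t_i-\tb_i|^2\big)^{1/2}\le\gamma+\sqrt5\int_\alpha^\beta\exp\big(-|F(x)-i|/(4\sigma)\big)\,dx .
\]
Lemma~\ref{lem:kernel} with $r=4\sigma\ge s$ now gives
\[
\E\|t-\tb\|^2\lesssim n\gamma^2+(\sigma/s)^2\Lambda(g)\lesssim J^3\Lambda(g).
\]
This proves~\eqref{eq:alg}. The last assertion of the theorem follows from Theorems~\ref{thm:local} and~\ref{thm:minimax}. \qed

\end{document}
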